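# Optimal Two–Row Placement with Fixed Ordering for All Row Widths

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $n$ cells that lie in several rows in a prescribed order and are joined by $m$ weighted nets, and ask how the minimum bounding box netlength depends on the row width. For one row this convex function has at most $2m$ slope changes. We show that for two rows it has $O(nm)$, which is tight for $m\ge 4n\ge 16$, and that it can be computed completely with $O(nm\log m)$ arithmetic operations. For three rows it can have $2^{\Omega(m)}$ slope changes, even if all net weights are arbitrarily close to 1.

## 1. Introduction

Once every standard cell has been given a row and a rank within that row, it remains to distribute the white space. For a single row this is easy, because the cost functions involved can be stored as short lists of slope changes. We ask whether this survives when several rows are optimized together. The setting is as follows:

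There are $k$ rows, each a nonempty ordered list of cells with widths $w(C)>0$, with $n$ cells in total. A placement of width $W$ puts the cells of each row into $[0,W]$, in order and without overlaps. There are $m$ nets with weights $\tau(N)>0$. A pin either is fixed or lies on a cell $C$, at an offset between $0$ and $w(C)$. Nets may have any number of pins, in any rows. Let $F(W)$ be the minimum weighted horizontal bounding box netlength of a placement of width $W$. The function $F$ is defined for $W\ge W_0$, the largest total cell width of a row, and it is convex, nonincreasing and piecewise linear. How many slope changes can it have, and how fast can they be found?

The function $F$ describes the trade–off between area and netlength. It is also the least that an algorithm working from left to right must know about the cells already placed, if later cells may push against all rows. For one row, the Clumping Algorithm of Kahng, Tucker and Zelikovsky [8] keeps this information in the cost functions of merged cells. Brenner and Vygen [2] implemented it in $O(m\log^2m)$ time, and $O(m\log m)$ is possible [14] (see also [12]).

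For several rows and one value of $W$, the problem is dual to a minimum cost flow problem [2, 16], which takes $O(m^2\log^2m)$ operations for fixed $k$ [11]. Faster methods exist for series–parallel and outerplanar networks [1, 9] and for small treewidth [6], but the nets between two rows can form any bipartite graph. The double–row algorithm of Hougardy, Neuwohner and Schorr [7] couples the rows by cells of double height rather than by nets. In general, parametric flow problems can have exponentially many slope changes [17], even on very narrow networks [5].

We show that polynomial size ends between two and three rows. For two rows $F$ has at most $4m(n+1)$ slope changes, and for $m\ge4n\ge16$ this is tight up to a constant factor. We compute all of $F$, and an optimum placement for any given width, deterministically with $O(nm\log m)$ operations. As one may assume $n=O(m)$, this is below the bound quoted above for a single width. For three rows there can be $2^{\Omega(m)}$ slope changes.

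Running times count arithmetic operations and comparisons at unit cost. For a single width and polynomially bounded integer data, the flow algorithms of [4, 18] are asymptotically faster than ours. Our lower bounds concern the size of $F$, and they use exponentially large or finely graded numbers.

## 2. Notation

For each net $N$ we form two *terms*. The right term consists of the rightmost pin of $N$ in each row and the rightmost fixed pin of $N$, as far as these exist. The left term is defined analogously. The terms do not depend on the placement, and we assume that they have been extracted from the netlist. A pin occurring in both terms counts as two pins. A cell carrying no pin of any term can be glued to a neighbour, so for fixed $k$ we assume $n=O(m)$.

We use a network whose nodes are the cells, the $2m$ terms, and two nodes $o$ and $\omega$. Each node $v$ has a position $p(v)$, which for a cell is its left edge, and $p(o)=0$, $p(\omega)=W$. An arc $e=(u,v)$ of length $\ell(e)$ stands for the constraint $p(v)-p(u)\ge\ell(e)$. It is *tight* if equality holds. There are two kinds of arcs:

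- Each row is a directed path from $o$ through its cells to $\omega$. The arc leaving $o$ has length $0$, and the arc leaving $C$ has length $w(C)$. We call such an arc $g=(u,v)$ a *gap* and identify it with the space between $l(g):=p(u)+\ell(g)$ and $r(g):=p(v)$. It is *open* if $l(g)<r(g)$.
- A pin of the term $z$ that lies on $u$ at offset $d$ gives a *pin arc*. This is $(u,z)$ with length $d$ for a right term, and $(z,u)$ with length $-d$ for a left term. Fixed pins are regarded as pins on $o$.

Let $b(z):=\tau(N)$ for the right term and $b(z):=-\tau(N)$ for the left term of $N$, and $b(C):=0$ for cells. We have to minimize $\sum b(v)p(v)$. A *flow* is a function $y\ge0$ on the arcs such that inflow minus outflow equals $b(v)$ at all nodes except $o$ and $\omega$. By linear programming duality, a feasible $p$ is optimum if and only if some flow uses tight arcs only.

To avoid degeneracy we list all pin offsets, followed by all cell widths, and add $2^i\varepsilon$ to the $i$-th number. For small $\varepsilon>0$ every movable pin then lies in the interior of its cell. Moreover, the signed lengths along an undirected cycle never add up to zero, so *the tight arcs always form a forest*. We compute with expressions $\alpha+\beta\varepsilon$ and compare them lexicographically. Sections 3 to 5 work with this perturbed instance.

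**Example:** Row 1 has a cell $A$ of width 4, and row 2 has cells $B,B'$ of width 1. All pins are on left edges. Two nets of weight 3 join $A$ and $B'$, respectively, to fixed pins at 2, and a net of weight 1 joins $A$ and $B$. For $4\le W\le6$ the optimum is $p(A)=W-4$, $p(B)=\min\{W-4,1\}$, $p(B')=2$. Thus making the rows narrower *separates* $B$ from $B'$. Cells cannot be merged for good as in the Clumping Algorithm.

## 3. The Widening Algorithm

The following is the parametric dual network simplex method, applied to the parameter $W$. The method is classical. Our contribution is its analysis and implementation for two rows.

**WIDENING ALGORITHM**

*Input:* The rows and the terms with their weights.

*Output:* Widths $W_0<W_1<\dots$ and, for each interval between them, a forest of tight arcs that determines an optimum placement.

① Set $W:=W_0$. Find an optimum $p$ whose tight arcs form a spanning tree $S$.

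② Find a flow $y$ on $S$ that vanishes on some gap $e$ of the widest row. Set $T:=S-e$.

③ Increase $W$, and $p(v)$ for all $v$ in the tree of $T$ containing $\omega$, at unit speed until another arc $e$ becomes tight. **If** this never happens **then** stop.

④ EXCHANGE$(e)$. Go to ③.

**EXCHANGE$(e)$**

① Let $\Pi$ be the path from $\omega$ to $o$ in $T+e$.

② Among the arcs that $\Pi$ traverses backwards, choose $e'$ with minimum flow.

③ Send $y(e')$ units along $\Pi$ and set $T:=T+e-e'$.

For step ① of the algorithm take any optimum. The widest row is a tight path from $o$ to $\omega$. Any component of tight arcs not containing this path contains a cell and can be shifted slightly in both directions, so shifting it does not affect the cost. We shift it to the left until a new arc is tight. After at most $n$ such shifts we have $S$. By duality there is a flow on $S$. It is unique up to a constant along the widest row, and choosing this constant minimal gives ②.

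**Theorem 3.1** *The* WIDENING ALGORITHM *terminates, each execution of ③ increases $W$ by a positive amount, and $p$ is optimum throughout. The function $F$ of the unperturbed instance has at most as many slope changes as there are exchanges.*

**Proof:** At all times $T$ consists of two trees of tight arcs, one containing $o$ and one containing $\omega$, which together span the network and carry a flow. This proves optimality.

An entering arc $e$ leads from the tree of $\omega$ to the tree of $o$, so $\Pi$ traverses it forwards. The arc $e'$ exists because all arcs at $\omega$ enter $\omega$. As the tight arcs form a forest, $e'$ is the only tight arc outside $T$ after the exchange. Its head is in the tree of $\omega$ and its tail is not, so its slack grows and the next step has positive length. The same holds after ②. A forest is abandoned at the largest width for which it is feasible, so no forest recurs.

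The forests and flows do not depend on the small number $\varepsilon$. For $\varepsilon\to0$ they still certify optimality on the limit intervals, some of which may be single points. On each of these $F$ is linear, and its slope is minus the inflow of $\omega$. □

## 4. Analysis of the number of exchanges

A *phase* is the open interval of widths passed in one execution of ③. During a phase the tight arcs are exactly those of $T$. The nodes in the tree of $\omega$ *move*, and all others *rest*. No cell ever moves to the left.

**Lemma 4.1** *In each phase, the moving cells and the point $W$, projected onto the horizontal axis, cover an interval. If at some width a point of $[0,W)$ is covered by no cell, then it remains uncovered, and the cells to its left never move again.*

**Proof:** Cells joined by a tight gap touch, and cells joined through a term by two tight arcs have coinciding pins. As the moving nodes form a tree containing $\omega$, the first claim follows. While a point is uncovered, the cells to its left therefore rest, and those to its right do not approach it. □

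For $k=1$ it follows that no gap ever shrinks. Each exchange is then caused by a pin reaching the fixed pin of its term, so there are at most $2m$.

For the rest of this section and in Section 5 let $k=2$. A *clump* is a maximal part of a row, possibly including $o$ or $\omega$, whose inner gaps belong to $T$. It is *anchored* if it contains $o$, or if one of its cells is joined to $o$ by two pin arcs of $T$. We order the open gaps of both rows by their left ends, giving priority to row 1 in case of a tie.

**Lemma 4.2** *Two gaps that are open throughout an interval of widths keep their order in this interval.*

**Proof:** If $l(g)=l(h)$ at some width, then $g$ and $h$ overlap at all nearby widths. By Lemma 4.1 both left ends are constant there. So the set of widths with $l(g)=l(h)$ is open and closed in the interval, and $l(g)-l(h)$ has constant sign. □

**Lemma 4.3** *Suppose that in some phase a cell $B$ rests while a cell to its left in the same row moves. Let $g$ and $g'$ be the gaps at the left and right end of the maximal sequence of resting cells containing $B$. Then:*

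*(a) the clump of $B$ is anchored through a fixed pin;*

*(b) no open gap of the other row stands between $g$ and $g'$ in the order.*

**Proof:** The gap $g$ shrinks and $g'$ grows, so both are open. No moving cell of this row meets the open interval $J:=(l(g),r(g'))$. By Lemma 4.1, $J$ is covered by moving cells of the other row. Hence $J$ meets neither an open gap nor a resting cell of the other row.

An open gap $h$ with $l(g)\le l(h)\le l(g')$ meets $J$, which proves (b). The path in $T$ from $B$ to $o$ consists of resting nodes and uses neither $g$ nor $g'$. It cannot pass through a term to the other row, since the cell reached would meet $J$. So it follows gaps and then passes through a term to $o$. This proves (a). □

The next lemma is the heart of the analysis. Although the two rows can slide back and forth against each other, each reversal at a given place leaves a permanent trace in the order of the gaps.

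**Lemma 4.4** *The widths at which two given pins in different rows coincide form at most $n$ closed intervals.*

**Proof:** Let the pins lie on $A$ in row 1 and $B$ in row 2. For each phase, list in order the open gaps that follow $A$ in row 1 or $B$ in row 2, and replace each by its row number. This gives a word of length at most $n$ over $\{1,2\}$. A *run* is a maximal block of equal letters.

We claim that the number of runs never decreases, and that it increases whenever the first letter changes. By Lemma 4.2, an exchange deletes at most one letter and inserts at most one. A deleted letter belongs to a gap $g$ that was shrinking. By Lemma 4.3(b), it was in the same run as a growing gap $g'$ further right, which stays in the word. So the deletion affects neither the first letter nor the number of runs. An insertion cannot reduce the number of runs, and it creates a new run if it changes the first letter. This proves the claim.

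Now consider a phase in which $A$ moves and $B$ rests, and suppose that the pins coincide somewhere in its closure. We show that the word begins with 2. As pins are interior points, $A$ and $B$ overlap in more than a point at some width of the phase. Let $g'$ be the first gap after $B$ whose right neighbour moves. It grows, so it occurs in the word. Suppose that an open gap $h$ after $A$ in row 1 had $l(h)\le l(g')$. The points just right of $l(h)$ would then lie between the left edge of $B$ and $r(g')$, so no moving cell would cover them. Since they lie to the right of the moving cell $A$, this contradicts Lemma 4.1. In the same way, the word begins with 1 if $B$ moves and $A$ rests.

Between two consecutive intervals of coincidence, the pins separate with one cell moving and meet again with the other cell moving. So the first letter changes in between. This can happen at most $n-1$ times. □

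**Theorem 4.5** *For two rows there are at most $4m(n+1)$ exchanges. Hence $F$ has at most $4m(n+1)$ slope changes.*

**Proof:** Only gaps between two cells can shrink. Let $g$ be such a gap, with right cell $B$. Whenever $g$ enters $T$, Lemma 4.3(a) shows that a pin in the clump of $B$ coincides with the fixed pin of its term. This term determines $p(B)$. Before $g$ enters again it must grow, so $p(B)$ increases. Hence $g$ enters at most $2m$ times, and gaps account for at most $2mn$ exchanges.

When a pin arc enters, its term already has an arc in $T$. So an interval of coincidence of two pins of this term begins. A term has at most two movable pins and one fixed pin. The movable pins have at most $n$ such intervals with each other, and by monotonicity each has at most one with the fixed pin. Thus pin arcs account for at most $2m(n+2)$ exchanges. □

## 5. Fast Implementation

We store $T$ in two ways. As a dynamic tree [13] it carries the flow, and EXCHANGE takes $O(\log m)$ time. As an Euler tour tree [15] it allows us, in the same time, to add a constant to the values of all nodes of a tree and to find their minimum. This provides the position and speed of any node, and the leftmost moving node of each row.

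The difficulty is to find the entering arc, since one exchange can start or stop many cells. An arc becomes tight only if a gap closes or a moving pin reaches a resting pin of the same term. We stop at all these *events* and treat simultaneous ones one after the other. At each event we test whether the gap, or one of the at most three arcs of the term, is tight and leads from a moving to a resting node. If so, we call EXCHANGE. In this section, the open gaps are those outside the current forest.

For events involving fixed pins, we sort for each cell the positions at which they occur. The distance to the next one is kept in the Euler tour tree. For closing gaps, we keep a list of the open gaps of each row, with their lengths.

It remains to watch the *pairs* $(a,b)$, consisting of the pins of a term in row 1 and row 2. Let $\bar a$ be the coordinate of a pin $a$ when its row is packed to the left. The *key* of the pair is $\bar b-\bar a$. By the perturbation all keys are distinct.

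The left ends of the open gaps cut the axis into *sections*. Consider the section between gaps $g$ and $h$ that are consecutive in our order. (For the first and last section one of the two is missing.) Let $s_i$ be the total length of the open gaps of row $i$ up to and including $g$ in the order. Let $P_i$ be the clump following the last of them, or the clump of $o$ if there is none. Any two clumps overlapping in more than a point are the clumps $P_1,P_2$ of exactly one section. Pins $a$ on $P_1$ and $b$ on $P_2$ coincide if and only if their key equals $\delta:=s_1-s_2$.

A clump can belong to many sections, and we cannot update them one by one whenever it changes. Therefore we let a section watch a larger set of pairs. An initial part of each row, empty at first, is marked as *retired*. A pair is a *candidate* of the section if

- its pin in the row of $g$ lies to the right of $g$,
- its pin in the row of $h$ lies to the left of $h$, and
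- neither pin is on a retired cell.

The section holds two consecutive candidate keys $\kappa^-\le\delta\le\kappa^+$, where $\pm\infty$ is allowed. The sections form a third list, with values $s_1$, $s_2$, $\delta-\kappa^-$ and $\kappa^+-\delta$. There is an event when $\delta$ is increasing and equals $\kappa^+$, or is decreasing and equals $\kappa^-$. We then advance both keys by one candidate in that direction. The event is *true* if the pair $(a,b)$ concerned lies on $P_1$ and $P_2$, and *false* otherwise.

**Lemma 5.1** *At a false event, one of the two pins lies on a cell to the left of the section's clump in its row. This cell and its predecessors never move again and are never reached by a moving cell.*

**Proof:** Let $t:=\bar a+s_1=\bar b+s_2$. If $h$ exists, then $t<l(h)$, and both clumps extend at least to $l(h)$. Otherwise both contain $\omega$. In either case neither pin lies on a cell to the right of the section's clump in its row.

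So one pin, say $b$, lies on a cell to the left of $P_2$. Then $g$ exists and belongs to row 1, and $r(g)<t<r(g')$, where $g'$ is the gap at the left end of $P_2$. As $g'$ precedes $g$, the gap $g$ lies inside $g'$ at all nearby widths of the current phase. Its points are then uncovered, and Lemma 4.1 applies. □

At a false event we retire these cells and rebuild all sections. By Lemma 5.1 no entering arc is missed.

**Theorem 5.2** *For two rows and arbitrary positive net weights, the function $F$ and an optimum placement for any given width can be computed in $O(nm\log m)$ time.*

**Proof:** We bound four quantities.

1\. The time for the initial solution:

At width $W_0$ the wider row cannot move, so we have a single–row problem. The Clumping Algorithm solves it with at most $n$ merges, each taking $O(m\log m)$ time [2]. The remainder of ① and ② takes $O(nm)$ time.

2\. The time for finding candidate keys:

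The candidates of a section are the pairs whose cells lie in an index interval $I_1$ of row 1 and an index interval $I_2$ of row 2. We need the successor and predecessor of a given number among their keys.

Bisect the index range of row 1 recursively. For each range that occurs, take all its prefixes and suffixes. Every $I_1$ is the union of at most two of these intervals, and every index lies in $O(n+\frac n2+\dots)=O(n)$ of them. For each of them, store its pairs in a range tree on the index in row 2, with sorted key lists and fractional cascading [3]. These trees hold $O(nm)$ pairs altogether. They can be built in $O(nm\log m)$ time and answer a query in $O(\log m)$ time.

3\. The time per event:

Each item of our three lists depends on two clumps: a gap on the two it separates, and a section on $P_1$ and $P_2$. We give it one of four *colours*, recording which of the two are anchored. By Lemma 4.3(a), a clump moves if and only if it is not anchored and is not to the left of the leftmost moving node of its row. So each list splits into at most three contiguous sublists in which the rates of change of all values depend on the colour only.

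We keep each list in a balanced search tree, storing for every subtree the minimum of each value for each colour. An update of a sublist adds colour–dependent constants to the values and applies a map to the colours. Such updates have constant size and are closed under composition, so they can be propagated lazily. Thus finding the next event and advancing to it take $O(\log m)$ time.

An exchange changes the extent or anchoring of $O(1)$ clumps. We find them from the ordered sets of open gaps and of cells joined to $o$ through a term. The sections of a clump are contiguous, so one update recolours them. At most one gap is deleted and at most one is inserted. By Lemma 4.2 the others keep their order. The place of a new gap is found by descending the tree of sections, as $s_1$ and $s_2$ give the left ends of the gaps. (A tie is decided by the speeds and then by the row.) Deleted and inserted gaps have length zero at this moment, so only the adjacent sections must be rebuilt. All this takes $O(\log m)$ time, as does the test whether an event is true.

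4\. The number of events:

There are $O(m)$ events with fixed pins, and $O(nm)$ closing gaps by Theorem 4.5. Each false event retires a cell, so there are at most $n$, each costing $O(n\log m)$ time.

At a true event the two pins coincide and have different speeds. So $W$ is an endpoint of one of the at most $n$ intervals of Lemma 4.4. At each width at most two forests are in use, and under each of them a pair is reported only once, unless its section is rebuilt. As keys are distinct, rebuilding a section causes $O(1)$ repetitions. Sections are rebuilt $O(nm+n^2)=O(nm)$ times, so there are $O(nm)$ true events.

The slopes of $F$ are read off as in Theorem 3.1. To obtain a placement, we stop at the given width. □

## 6. Lower bounds

We obtain both lower bounds by letting the rows execute a *program*. It has registers $X_1,\dots,X_k$, all initially equal to $\lambda\ge0$, and instructions

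$$X_r:=\max\{X_r,\min\{t,t'\}\}.$$

Each operand $t,t'$ is either an integer $c$ or of the form $X_s+c$ with $s\ne r$ and an integer $c$. Every program begins with one idle instruction per register, with $t=t'=0$. A *probe* is an expression $|X_r-X_s-c|$ with $r\ne s$ and real $c$, evaluated at the end.

**Lemma 6.1** *Given a program with $n$ instructions, $\mu\ge1$ probes and a number $\Lambda>0$, there are a number $R$ and an instance with $k$ rows, $n$ cells and $3n+\mu$ two–pin nets such that*

$$F(R-\lambda)=H(\lambda)+(\text{sum of the probes})\qquad(0\le\lambda\le\Lambda).$$

*Between consecutive integers, $H$ is linear with a slope divisible by 4, and each register is linear with slope 0 or 1.*

**Proof:** Choose $L\ge\Lambda$ with $L\ge2|c|$ for all constants $c$, and let $R:=2(n+1)L$. Instruction $j$ gets a cell $D_j$ in the row of its register, and the rows are filled from right to left. Let $\alpha_j:=0$ for $j\le k$ and $\alpha_j:=j$ otherwise. Let $\beta_j$ be the number of the next instruction for the same register, or $n+1$ if there is none.

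The cell $D_j$ has width $(\beta_j-\alpha_j)L$. We label its points by $u\in[\alpha_jL,\beta_jL]$ and describe its position by a number $x_j$, the point $u$ having coordinate $R-u-x_j$. Let $x_j^-$ be the corresponding number for the right neighbour of $D_j$, or $\lambda$ if there is none. A placement has width $R-\lambda$ if and only if $x_j^-\le x_j\le(n+1)L$ for all $j$. The results $x_j^*$ of the instructions satisfy these constraints.

Instruction $j$ gets three nets of weight $\tau_j:=4\mu8^{n-j}$, one for each of $0,t,t'$. Each has a pin at the point $u_j:=(j+\frac12)L$ of $D_j$.

- For a constant $c$, the other pin is fixed at $R-u_j-c$. The net has length $|x_j-c|$.
- For $X_s+c$, let $i<j$ be the latest instruction for $X_s$. The other pin is the point $u_j+c$ of $D_i$, which exists as $\alpha_i\le j<\beta_i$. The net has length $|x_j-x_i-c|$.

A probe becomes a net of weight 1 between the points $u_n$ and $u_n+c$ of the leftmost cells of rows $r$ and $s$.

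We show that $x^*$ is optimum. Let $x$ be feasible, and evaluate all operands at $x$. The nets of instruction $j$ have total length $\varphi_j(x_j)$, where $\varphi_j(\xi):=|\xi|+|\xi-t|+|\xi-t'|$. All slopes of $\varphi_j$ are odd. Since $x_j^-\ge0$, its minimum on $[x_j^-,\infty)$ is attained at $\xi_j:=\max\{x_j^-,\min\{t,t'\}\}$. Hence

$$\varphi_j(x_j)\ge\varphi_j(\xi_j)+e_j,\qquad\text{where } e_j:=|x_j-\xi_j|.$$

Let $E_j:=\sum_{i<j}e_i$. By induction, $|x_i-x_i^*|\le E_j$ for $i<j$ and $|\xi_j-x_j^*|\le E_j$. So $\varphi_j(\xi_j)$ is at most $5E_j$ below the length of the three nets under $x^*$. Each probe is at most $2E_{n+1}$ below its value under $x^*$. Thus the cost of $x$ exceeds that of $x^*$ by at least

$$\sum_{i=1}^n e_i\Bigl(\tau_i-5\sum_{j>i}\tau_j-2\mu\Bigr)\ge0 .$$

Finally, between consecutive integers each $x_j^*$ has the form $c$ or $\lambda+c$ with an integer $c$. This follows by induction, because two such functions cross only at integers. So the weighted length $H$ of the instruction nets has the stated form. □

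**Theorem 6.2** *For $n\ge4$ and $m>3n$ there is an instance with two rows, $n$ cells and $m$ weighted two–pin nets for which $F$ has at least $(n-3)(m-3n)$ slope changes.*

**Proof:** Let $q:=n-2$ and $\Lambda:=2q$. After the idle instructions we execute, for $i=1,\dots,q$,

$$X_r:=\max\{X_r,\min\{X_{3-r}+1,\;2q-i\}\},$$

with $r=1$ for odd $i$ and $r=2$ for even $i$.

Let $\lambda=2(q-j)$ with $j\in\{1,\dots,q\}$. For $i\le j$ the result of step $i$ is $\lambda+i$. The later steps change nothing, since $2q-i\le\lambda+j-1$ for $i>j$. So $X_1-X_2$ is alternately $1$ and $-1$ at these $q$ values of $\lambda$. As its slope is at most 1 in absolute value, it is linear in each of the $q-1$ intervals between them.

Take $m-3n$ probes $|X_1-X_2-c|$ with distinct $c\in(0,1)$. In each interval they change their slopes at distinct non–integral points, where $H$ is linear. □

So for $m\ge4n\ge16$ Theorem 4.5 is tight up to a constant factor, and the time for computing $F$ in Theorem 5.2 is optimal up to a factor $O(\log m)$.

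With a third row we can keep both the maximum and the minimum of two registers. This allows us to double the number of slope changes with each pair of new cells, the principle behind the networks of Zadeh [17] and of Disser and Skutella [5].

**Theorem 6.3** *For each $q\ge1$ there is an instance with three rows, $n=2q+4$ cells and $3n+1$ weighted two–pin nets for which $F$ has at least $2^q-1$ slope changes.*

**Proof:** Call the registers $X,Y,Z$ and let $\Lambda:=2^q$. After the idle instructions we set $X:=\max\{X,2^q\}$, using two equal operands. Then $X\ge Y\ge Z$, and $d:=X-Y$ equals $2^q-\lambda$. For $c=2^{q-1},\dots,2,1$ we execute

$$Z:=\max\{Z,\min\{X,Y+c\}\},\qquad X:=\max\{X,Y+c\},$$

and then interchange the names $Y$ and $Z$.

The first of these instructions yields $\min\{X,Y+c\}$. So each round preserves $X\ge Y\ge Z$ and replaces $d\in[0,2c]$ by $|d-c|\in[0,c]$. At the end $d\in[0,1]$. At consecutive integers $\lambda$ it takes integer values of alternating parity, so its slope is alternately $1$ and $-1$.

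We use the single probe $|X-Y|=d$. The slopes of $F$ on consecutive unit intervals then differ modulo 4, so $F(R-\lambda)$ changes its slope at $\lambda=1,\dots,2^q-1$. □

## 7. Net weights

In each phase the length of a net changes at rate $-1$, $0$ or $1$. For any number of rows, $F$ therefore has at most $3^m$ slopes, so the worst case for three rows is $2^{\Theta(m)}$. With unit weights all slopes are integers between $-m$ and $0$, and there are at most $m$ slope changes.

For a single row, the running times in [2] for unit weights carry over to weights from a fixed range. One might hope that such weights also keep $F$ small. They do not.

**Theorem 7.1** *For each $\eta>0$ and $q\ge1$ there is an instance with three rows, $n=2q+4$ cells and at most $9n+3$ two–pin nets, all with weights in $[1,1+\eta]$, for which $F$ has at least $2^q-1$ slope changes.*

**Proof:** Take the instance of Theorem 6.3. Every result is nonnegative, the results of the instructions for $Z$ in the rounds are at most their operands, all other results are at least their operands, and $X\ge Y$ at the end. So the pins of each net can be named $a$ and $a'$ in such a way that the coordinate difference $z:=a-a'$ is nonnegative under $x^*$, for all $\lambda\in[0,\Lambda]$.

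Replace the weight $\tau$ of the net by $1+\eta\tau/\tau_1$. If $a$ is movable, join it by a new net of weight 1 to a fixed pin at $R-L$. If $a'$ is movable, join it in the same way to a fixed pin at $0$. In every placement of width $R-\lambda$ all pins lie in $[0,R-L]$. Hence, up to an additive constant, these nets together cost

$$\frac{\eta}{\tau_1}\,\tau|z|+(|z|-z).$$

The placement $x^*$ minimizes the sum of the first summands, and it makes each of the nonnegative second summands zero. So for $\lambda\in[0,\Lambda]$ the new optimum is $\frac{\eta}{\tau_1}F(R-\lambda)$ plus a constant. □

## References

[1] H. Booth, R.E. Tarjan: Finding the Minimum–Cost Maximum Flow in a Series–Parallel Network. Journal of Algorithms 15 (1993), 416-446

[2] U. Brenner, J. Vygen: Faster Optimal Single–Row Placement with Fixed Ordering. Proc. of Design, Automation and Test in Europe, 2000

[3] B. Chazelle, L.J. Guibas: Fractional Cascading: I. A Data Structuring Technique. Algorithmica 1 (1986), 133-162

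[4] L. Chen, R. Kyng, Y.P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva: Maximum Flow and Minimum–Cost Flow in Almost–Linear Time. Proc. of the IEEE Symposium on Foundations of Computer Science, 2022

[5] Y. Disser, M. Skutella: The Simplex Algorithm is NP–mighty. arXiv:1311.5935

[6] S. Dong, G. Ye: Faster Min–Cost Flow and Approximate Tree Decomposition on Bounded Treewidth Graphs. Proc. of the European Symposium on Algorithms, 2024

[7] S. Hougardy, M. Neuwohner, U. Schorr: A Fast Optimal Double Row Legalization Algorithm. Proc. of the International Symposium on Physical Design, 2021

[8] A.B. Kahng, P. Tucker, A. Zelikovsky: Optimization of Linear Placements for Wirelength Minimization with Free Sites. Proc. of the Asia and South Pacific Design Automation Conference, 1999, 241-244

[9] H. Kaplan, Y. Nussbaum: Min–Cost Flow Duality in Planar Networks. arXiv:1306.6728

[10] H. Matano: Nonincrease of the Lap–Number of a Solution for a One–Dimensional Semilinear Parabolic Equation. Journal of the Faculty of Science, University of Tokyo 29 (1982), 401-441. (The run count in Lemma 4.4 is in the spirit of this lap–number argument.)

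[11] J.B. Orlin: A Faster Strongly Polynomial Minimum Cost Flow Algorithm. Operations Research 41 (1993), 338-350

[12] G. Rote: Isotonic Regression by Dynamic Programming. Proc. of the Symposium on Simplicity in Algorithms, 2019, 1:1-1:18

[13] D.D. Sleator, R.E. Tarjan: A Data Structure for Dynamic Trees. Journal of Computer and System Sciences 26 (1983), 362-391

[14] U. Suhl: Row–Placement in VLSI Design: The Clumping Algorithm and a Generalization. Diploma thesis, University of Bonn, 2010

[15] R.E. Tarjan: Dynamic Trees as Search Trees via Euler Tours, Applied to the Network Simplex Algorithm. Mathematical Programming 78 (1997), 169-177

[16] J. Vygen: Algorithms for Detailed Placement of Standard Cells. Proc. of Design, Automation and Test in Europe, 1998, 321-324

[17] N. Zadeh: A Bad Network Problem for the Simplex Method and Other Minimum Cost Flow Algorithms. Mathematical Programming 5 (1973), 255-266

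[18] Maximum Flow and Minimum–Cost Flow in Near–Linear Time. arXiv:2612.21496 (2026)
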